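\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Recovering the geometry of the space of tokens from short and long responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Structured prompts recover the token subspace of a generic autoregressive model up to homeomorphism. This article asks how much of the geometry they recover, and answers the question for Gaussian random models with a long context window of $n$ tokens. Short responses recover the whole latent space up to similarity. For decorrelating covariance kernels there are then two sharp thresholds for the response length, which for a fixed kernel are of order $n\log n$ and $n^2$. After the first, all recovered distances are asymptotically equal, yet their order is still correct and their squares differ by logarithms of the true distance ratios. At the second, the order is lost and the recovered Riemannian metric becomes a matrix diffusion.
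\end{abstract}

\section{Introduction}
\label{sec:introduction}

The tokens of a large language model (LLM) form a finite subset $T$ of its latent space $X$. A finite set is discrete, so its clusters, local dimensions and persistent homology all come from the distances between its points.

Robinson, Dey and Kushner \cite{rdk} assign coordinates to a token by placing it after a fixed prefix and measuring the first $m$ tokens of the response. Their theorem says that, for a generic model, these coordinates embed a manifold containing $T$. They point out that the embedding need not preserve distances. It therefore need not preserve any of the features above. Even so, the dimensions they estimate by counting recovered tokens in balls track the large scale dimensions of the true token subspace.

This raises a question. \emph{How much of the geometry of the token subspace survives structured prompting, and does a longer response help or hurt?}

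Genericity cannot settle it. Near a model whose response confuses two tokens and separates two others, there are open sets of models with arbitrarily large distortion. We therefore replace the generic model with a random one. The model is drawn once and is then used for every query and at every step.

\subsection{Contributions}

Theorem \ref{thm:short} shows that short responses of a Gaussian model are nearly similarities on all of $X$, for every kernel and every prefix. The main result, Theorem \ref{thm:distances}, follows the recovered distances long after the query has left the context window. For decorrelating kernels it locates the length at which their ratios are lost and the much greater length at which their order is lost. It also gives the limiting probability of a correct comparison. Between the two lengths, Algorithm \ref{alg:distances} restores the ratios, and the Vietoris--Rips filtration is correct up to reparametrization (Corollary \ref{cor:rips}). Theorem \ref{thm:metric} shows that the infinitesimal geometry breaks down at the second length as well.

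\subsection{Related work}

The embedding theorems of Takens \cite{takens} and of Sauer, Yorke and Casdagli \cite{syc} are qualitative. So is the version of Navarrete and Viswanath \cite{nv}, which fixes the measurement and randomizes the dynamics, as we do. Nikolaou et al.\ \cite{injective} prove that almost every transformer is injective on its finite set of prompts.

It has long been understood that too many delays spoil a reconstruction \cite{casdagli}. The closest theorem is that of Eftekhari, Yap, Wakin and Rozell \cite{eftekhari}, who obtain bi-Lipschitz bounds for a random measurement under a stable rank hypothesis on the dynamics. The ratio of their upper and lower bounds grows exponentially in the number of delays when the dynamics both stretches and contracts. For our models we obtain distortion tending to one, with matching results on when it fails. We know of no earlier result in which the order of distances outlives their ratios in a delay reconstruction.

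Several ideas come from elsewhere. Gaussian fields model wide random networks \cite{neal}, and Theorem \ref{thm:short} ends with a random projection argument in the manner of \cite{jl}. Following two inputs through a scalar recursion for their overlap is standard for deep networks with independent layers \cite{poole}. The limit in Theorem \ref{thm:metric} is, up to a scalar factor, a Brownian motion of ellipsoids \cite{nrw}. Related diffusions arise from deep networks \cite{lnr} and from products of random matrices \cite{sv}. Our age-weighted martingale is the reproductive value of population theory, and the square of a mean delay also sets the time scale of seed bank models \cite{kkl}. To handle the reuse of one model at every step, we use sequential Gaussian conditioning as in \cite{bolthausen}.

\section{Preliminaries}
\label{sec:preliminaries}

The latent space $X$ is the unit sphere of $\R^D$, as it is after a normalization layer. We fix $D\ge15$ and a smooth measurement $g:X\to\R^\ell$ whose derivative is nonzero almost everywhere. Every nonconstant real analytic $g$ qualifies, including a single nonconstant softmax probability.

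\begin{definition}
Given $f:X^n\to X$, a prefix $x_1,\dots,x_{n-1}\in X$ and a query $z\in X$, put $y_{i-n}=x_i$ and $y_0=z$. For $t\ge1$, the \emph{window} and the \emph{response token} are
\[
w_t=(y_{t-n},\dots,y_{t-1}),\qquad y_t=f(w_t).
\]
The \emph{recovered coordinates} of $z$ are $\A_m(z)=(g(y_1),\dots,g(y_m))\in\R^{\ell m}$.
\end{definition}

This is the restricted autoregression $\A_m(f,g)$ of \cite{rdk}. We give $\R^{\ell m}$ its Euclidean distance. For windows we use the \emph{overlap} $\langle w,w'\rangle_n$, which is $1/n$ times the Euclidean inner product on $(\R^D)^n$. Every window has length one in the associated norm $\|\cdot\|_n$.

\begin{definition}
A \emph{kernel} is a nonconstant entire function $\kappa(q)=\sum_{j\ge0}k_jq^j$ with $k_j\ge0$ and $\kappa(1)=1$. Let $F:(\R^D)^n\to\R^D$ be the smooth centered Gaussian field whose coordinates are independent, each with covariance $\kappa(\langle w,w'\rangle_n)$. The \emph{Gaussian model} with kernel $\kappa$ is $f=F/|F|$.
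\end{definition}

Where $F=0$, give $f$ any fixed value. In all our statements, the windows involved avoid this set with probability tending to one.

For long responses we need unrelated windows to produce nearly unrelated tokens. The kernel is allowed to depend on $n$.

\begin{definition}
\label{def:decorrelating}
A sequence of kernels $\kappa=\kappa_n$ is \emph{decorrelating} if, with $\beta=\kappa'(1)$,
\[
\beta=n^{o(1)},\qquad \kappa''(1)=O(\beta^2),\qquad \kappa(n^{-1/2}\log n)=o(n^{-8}).
\]
\end{definition}

One example is any fixed kernel with no terms of degree below $17$. Another is the squared exponential covariance $\exp(-\beta\|w-w'\|_n^2/2)$ on $X^n$, that is $\kappa(q)=e^{\beta(q-1)}$, with $9\log n\le\beta\le n^{o(1)}$.

\begin{definition}
For a decorrelating kernel put $\gamma=\beta(D-1)/(D-2)$. The \emph{growth factor} $\rho>1$ and the \emph{memory} $\mu$ are given by
\[
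b_s=\frac{\gamma}{n}\rho^{-s}\quad(1\le s\le n),\qquad \sum_{s=1}^nb_s=1,\qquad \mu=\sum_{s=1}^n s\,b_s.
\]
Let $u_0=1$, let $u_j=0$ for $j<0$, and let $u_j=\sum_sb_su_{j-s}$ for $j\ge1$.
\end{definition}

We will see that $\mu\asymp1/\log\rho\asymp n/\beta$. The measurement enters through three positive constants. With $y,y',y''$ independent and uniform on $X$, and with the Hilbert--Schmidt norm on derivatives, they are
\begin{gather*}
\alpha=\frac{\E\|d_yg\|^2}{D-1},\qquad \nu=\E|g(y)-g(y')|^2,\\
\varsigma^2=\Var\left(|g(y)-g(y')|^2-|g(y)-g(y'')|^2\right).
\end{gather*}
Finally, put $S_m=\alpha\sum_{t=1}^m\rho^tu_t$.

\section{Methods}
\label{sec:methods}

Algorithm \ref{alg:distances} collects the same data as \cite{rdk}. It reads distances from them in one of two ways, according to the length of the response.

\begin{algorithm}
\caption{Token distances up to a common factor}
\label{alg:distances}
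\begin{algorithmic}[1]
\Require a prefix, used for all queries, and a response length $m$
\State Collect $\A_m(z)$ for each $z\in T$
\State Put $R(z,z')=|\A_m(z)-\A_m(z')|$ for $z\ne z'$
\If{$\rho^m\ll\mu$}
\State \Return $R$
\ElsIf{$n\log^2n\le m\ll\mu^2$}
\State \Return $\exp\left(R^2\log\rho/(2\nu)\right)$
\EndIf
\end{algorithmic}
\end{algorithm}

We begin with responses much shorter than the window, where no decorrelation is needed. The \emph{distortion} of $\A_m$ is the supremum of $|\A_m(z)-\A_m(z')|/|z-z'|$ over all $z\ne z'$ in $X$, divided by the infimum.

\begin{theorem} (proven in the Appendix)
\label{thm:short}
Fix any kernel, and any prefix for each $n$. For every $\eps>0$,
\[
\lim_{m\to\infty}\ \liminf_{n\to\infty}\ \PP\left(\A_m\text{ has distortion at most }1+\eps\right)=1.
\]
\end{theorem}

Since this covers all of $X$, it applies to every token subspace, however singular.

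The next two theorems share the following \emph{standing assumptions}. The kernel is decorrelating. The prefix tokens are drawn independently, and independently of $F$, from a distribution on $X$ with mean zero. Limits are taken as $n\to\infty$, with $m=m(n)\to\infty$ and $m\le n^3$.

\begin{theorem} (proven in the Appendix)
\label{thm:distances}
Fix two pairs of points of $X$, at distances $0<r_1\le r_2$. Let $R_1$ and $R_2$ be the distances between their recovered coordinates. Under the standing assumptions, with convergence in probability:
\begin{enumerate}
\item[(a)] If $\rho^m/\mu\to0$, then $R_i^2/S_m\to r_i^2$. In particular $R_2/R_1\to r_2/r_1$.
\item[(b)] If $\rho^m/\mu\to\infty$, then $R_2/R_1\to1$.
\item[(c)] Suppose that $m/\mu^2\to0$. If $r_1<r_2$, then $\PP(R_1<R_2)\to1$. If $m\ge n\log^2n$, then
\[
(R_2^2-R_1^2)\log\rho\ \to\ 2\nu\log(r_2/r_1).
\]
\item[(d)] If the pairs share a point and $r_1<r_2$, then
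\[
\PP(R_1<R_2)=\Phi\left(\frac{2\nu\log(r_2/r_1)}{\varsigma\sqrt m\,\log\rho}\right)+o(1),
\]
where $\Phi$ is the standard normal distribution function. This tends to $1/2$ when $m/\mu^2\to\infty$.
\end{enumerate}
\end{theorem}

The reason for two thresholds is as follows. The responses to two queries at distance $r$ separate exponentially, and become unrelated near time $\log(\mu/r^2)/\log\rho$. Each later token adds $\nu$ to the squared distance on average. A closer pair starts this accumulation later by a time of order $\mu$. Its deficit remains visible until the fluctuations, of order $\sqrt m$, reach the same size.

Now fix $z\in X$ and a $d$-dimensional subspace of $T_zX$ with an orthonormal basis, for instance the tangent space of a stratum of the token subspace. Let $G_m$ be the $d\times d$ Gram matrix of $d_z\A_m$ on this subspace. This is the recovered Riemannian metric at $z$. Put
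\[
v=\frac{D-2}{(D-1)(D-4)},\qquad v'=\frac{2}{D-4},\qquad v_d=(d+1)v+v'.
\]
Let $W_\tau$ be the Brownian motion in symmetric $d\times d$ matrices whose entries $ij$ and $kl$ have covariance
\begin{equation}
\label{eq:cov}
v(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+v'\delta_{ij}\delta_{kl}
\end{equation}
per unit time. Let $\mathcal Y$ solve the It\^o equation $d\mathcal Y=(\frac12dW-\frac18v_d\,d\tau)\mathcal Y$ with $\mathcal Y_0=I$.

\begin{theorem} (proven in the Appendix)
\label{thm:metric}
Under the standing assumptions, $G_m$ is positive definite with probability tending to one. Moreover:
\begin{enumerate}
\item[(a)] If $m/\mu^2\to\tau\in[0,\infty)$, then $G_m/S_m$ converges in law to $\mathcal Y_\tau^T\mathcal Y_\tau$. In particular, $G_m/S_m\to I$ when $m/\mu^2\to0$.
\item[(b)] If $m/\mu^2\to\infty$, then the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $G_m$ satisfy $(\mu^2/m)\log(\lambda_k/\lambda_{k+1})\to v$ in probability for $1\le k<d$.
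\end{enumerate}
\end{theorem}

\section{Results}
\label{sec:results}

Table \ref{tab:regimes} collects the regimes. By parts (a) and (c) of Theorem \ref{thm:distances}, both branches of Algorithm \ref{alg:distances} recover any fixed finite $T$ up to similarity, with relative error tending to zero.

\begin{table}[ht]
\centering
\caption{What the recovered coordinates retain, for $1\ll m\le n^3$}
\label{tab:regimes}
\small
\begin{tabular}{|l||l|l|l|}
\hline
Response length & Distance ratios & Nearer of two tokens & Metric at a point\\
\hline\hline
$\rho^m\ll\mu$ & correct & correct & correct up to scale\\
$\rho^m\gg\mu$, $m\ll\mu^2$ & tend to $1$ & correct & correct up to scale\\
$m\asymp\mu^2$ & tend to $1$ & biased coin & matrix diffusion\\
$m\gg\mu^2$ & tend to $1$ & fair coin & nearly rank one\\
\hline
\end{tabular}
\end{table}

The expectation in \cite{rdk} that persistent homology is preserved does not follow from a homeomorphism. It does hold in the following sense.

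\begin{corollary}
\label{cor:rips}
Let $T\subset X$ be finite, with distinct pairwise distances. Under the standing assumptions, suppose that $m/\mu^2\to0$. With probability tending to one, the Vietoris--Rips filtrations of $T$ and $\A_m(T)$ agree after an increasing reparametrization of the scale. The same then holds for their barcodes in every degree.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:distances}(c) to each of the finitely many comparisons. The edges enter the two filtrations in the same order, and the edges determine the complexes.
\end{proof}

By Theorem \ref{thm:distances}(d), the edges do not enter in the correct order with probability tending to one for any longer response, if $T$ has at least three points.

For a fixed kernel, a Riemann sum shows that $n\log\rho\to\lambda$, where $\lambda>0$ solves $\lambda=\gamma(1-e^{-\lambda})$, and that $\mu/n\to1/\lambda-1/(e^\lambda-1)$. The first threshold is then at $m\sim(n\log n)/\lambda$, with a transition of width $O(n)$. The second is at $m\asymp n^2$.

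For a sense of scale, take $n=D=4096$ as in {\tt Llemma-7B}, and take $\kappa(q)=q^{17}$. Then $\mu\approx242$, the first threshold is near $1300$ tokens, and $\mu^2\approx6\times10^4$. The value $m=30$ used in \cite{rdk} lies in the first row of Table \ref{tab:regimes}. These numbers only evaluate asymptotic formulas and are not measurements of that model.

\section{Discussion}
\label{sec:discussion}

Collecting another response token can never spoil an embedding, but it can spoil the geometry. The damage occurs in two stages. Between them the recovered tokens are nearly equidistant, although every nearest neighbor is still correct. Methods that use only the ranks of distances therefore tolerate much longer responses than methods that use their ratios. The thresholds concern the Euclidean geometry of $\A_m$, rather than the information in the response, since a long response can always be truncated.

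Our theorems are about Gaussian models and make no claim about trained transformers. Like the theorem of \cite{rdk}, they feed latent vectors back without sampling and use exact smooth measurements. The dimension $D$ and the points are held fixed. The constants $15$ and $17$ and the horizon $n^3$ have not been optimized. For fixed kernels with terms of low degree we have proved only Theorem \ref{thm:short}, and their long responses remain open.

\begin{thebibliography}{99}

\bibitem{rdk}
M.~Robinson, S.~Dey, and T.~Kushner.
\newblock Probing the topology of the space of tokens with structured prompts.
\newblock arXiv:2503.15421, 2025.

\bibitem{takens}
F.~Takens.
\newblock Detecting strange attractors in turbulence.
\newblock {\em Lecture Notes in Mathematics}, 898:366--381, 1981.

\bibitem{syc}
T.~Sauer, J.~A. Yorke, and M.~Casdagli.
\newblock Embedology.
\newblock {\em Journal of Statistical Physics}, 65:579--616, 1991.

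\bibitem{nv}
R.~Navarrete and D.~Viswanath.
\newblock Prevalence of delay embeddings with a fixed observation function.
\newblock arXiv:1806.07529, 2018.

\bibitem{injective}
G.~Nikolaou, T.~Mencattini, D.~Crisostomi, A.~Santilli, Y.~Panagakis, and E.~Rodol\`a.
\newblock Language models are injective and hence invertible.
\newblock arXiv:2510.15511, 2025.

\bibitem{casdagli}
M.~Casdagli, S.~Eubank, J.~D. Farmer, and J.~Gibson.
\newblock State space reconstruction in the presence of noise.
\newblock {\em Physica D}, 51:52--98, 1991.

\bibitem{eftekhari}
A.~Eftekhari, H.~L. Yap, M.~B. Wakin, and C.~J. Rozell.
\newblock Stabilizing embedology: Geometry-preserving delay-coordinate maps.
\newblock arXiv:1609.06347, 2016.

\bibitem{neal}
R.~M. Neal.
\newblock {\em Bayesian Learning for Neural Networks}.
\newblock Springer, 1996.

\bibitem{jl}
W.~B. Johnson and J.~Lindenstrauss.
\newblock Extensions of Lipschitz mappings into a Hilbert space.
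\newblock {\em Contemporary Mathematics}, 26:189--206, 1984.

\bibitem{poole}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli.
\newblock Exponential expressivity in deep neural networks through transient chaos.
\newblock In {\em Advances in Neural Information Processing Systems}, 2016.

\bibitem{nrw}
J.~R. Norris, L.~C.~G. Rogers, and D.~Williams.
\newblock Brownian motions of ellipsoids.
\newblock {\em Transactions of the American Mathematical Society}, 294:757--765, 1986.

\bibitem{lnr}
M.~Li, M.~Nica, and D.~M. Roy.
\newblock The neural covariance SDE: Shaped infinite depth-and-width networks at initialization.
\newblock arXiv:2206.02768, 2022.

\bibitem{sv}
C.~Sadel and B.~Vir\'ag.
\newblock A central limit theorem for products of random matrices and GOE statistics for the Anderson model on long boxes.
\newblock arXiv:1411.1040, 2014.

\bibitem{kkl}
I.~Kaj, S.~M. Krone, and M.~Lascoux.
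\newblock Coalescent theory for seed bank models.
\newblock {\em Journal of Applied Probability}, 38:285--300, 2001.

\bibitem{bolthausen}
E.~Bolthausen.
\newblock An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
\newblock {\em Communications in Mathematical Physics}, 325:333--366, 2014.

\bibitem{ek}
S.~N. Ethier and T.~G. Kurtz.
\newblock {\em Markov Processes: Characterization and Convergence}.
\newblock Wiley, 1986.

\bibitem{kp}
T.~G. Kurtz and P.~Protter.
\newblock Weak limit theorems for stochastic integrals and stochastic differential equations.
\newblock {\em Annals of Probability}, 19:1035--1070, 1991.

\end{thebibliography}

\section*{Appendix: distances under Gaussian autoregression}

We first study the \emph{refreshed process}, in which step $t$ uses its own independent copy of $F$, shared by all queries. Lemma \ref{lem:coupling} then transfers the conclusions to the actual process.

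Differentiating the covariance of a coordinate $F_a$ gives, for $q=\langle w,w'\rangle_n$,
\begin{equation}
\label{eq:jets}
\begin{aligned}
\Cov(F_a(w),\partial_{e'}F_a(w'))&=\kappa'(q)\langle w,e'\rangle_n,\\
\Cov(\partial_eF_a(w),\partial_{e'}F_a(w'))&=\kappa'(q)\langle e,e'\rangle_n+\kappa''(q)\langle e,w'\rangle_n\langle w,e'\rangle_n.
\end{aligned}
\end{equation}
We will use the Burkholder and Doob inequalities for martingale differences $\xi_t$ in the form
\begin{equation}
\label{eq:burkholder}
\Big\|\max_j\Big|\sum_{t\le j}\xi_t\Big|\Big\|_{L^7}\le C\Big(\sum_t\|\xi_t\|_{L^7}^2\Big)^{1/2}.
\end{equation}

Except in the proof of Theorem \ref{thm:short}, the standing assumptions apply and $n$ is large. Constants may depend on $D$, $g$, the fixed points and the bounds in Definition \ref{def:decorrelating}. ``With high probability'' means with probability tending to one. Put
\[
\delta=\kappa(n^{-1/2}\log n),\qquad q_*=\tfrac12n^{-1/2}\log n,\qquad t_1=\lceil n\log^2n\rceil.
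\]
The Taylor expansion of $\kappa(2q_*)$ about $q_*$ has nonnegative terms. Hence
\begin{equation}
\label{eq:small}
|\kappa(q)|\le\delta,\qquad|\kappa'(q)|+|\kappa''(q)|\le n\delta\qquad(|q|\le q_*).
\end{equation}
In particular $k_0+k_1\le n^{-7}$. It follows that $\beta\ge2(1-n^{-7})$, that $\gamma\ge2$, and that
\begin{equation}
\label{eq:quadratic}
|\kappa(q)|\le n^{-7}+q^2,\qquad1-\kappa(|q|)\ge(1-n^{-7})(1-q^2)\qquad(|q|\le1).
\end{equation}

\begin{proposition}
\label{prop:renewal}
We have $\rho^n\ge2$ and $\mu\asymp1/(\rho-1)\asymp n/\gamma$. For $j\ge1$,
\[
u_j\asymp1/\mu,\qquad|\mu u_j-1|\le C\rho^{-j/2}.
\]
\end{proposition}
\begin{proof}
Jensen's inequality applied to $\sum b_s=1$ gives $\gamma\le\rho^{(n+1)/2}$. Thus $\rho^n\ge2$, and $\vartheta:=\gamma\rho^{-n-1}\le\rho^{-(n+1)/2}\le1/2$. Summing the geometric series gives $\rho-1=(\gamma/n)(1-\rho^{-n})\asymp\gamma/n$. The bound $b_s\le\gamma/n$ gives $\mu\ge n/(2\gamma)$. Extending the sum for $\mu$ to infinity gives $\mu\le Cn/\gamma$.

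Since $b_{s+1}=b_s/\rho$ and $b_1+(1-b_n)/\rho=1$, we have
\[
u_{j+1}-u_j=\frac{\vartheta}{n}(u_j-u_{j-n})\qquad(j\ge1).
\]
So $u_j=b_1(1+\vartheta/n)^{j-1}\in[b_1,(1+2\vartheta)b_1]$ for $1\le j\le n$. Each later term is an average of the preceding $n$ terms, and lies in the same interval. This proves $u_j\asymp1/\mu$.

The displayed identity and induction on $k\ge1$ give $|u_{j+1}-u_j|\le2\vartheta^{k+1}b_1/n$ for $j>kn$. Hence $u_j$ has a limit, and $|u_j-u_\infty|\le4b_1\vartheta^{j/n}\le4b_1\rho^{-j/2}$ for all $j\ge1$. Finally put $B_i=\sum_{s>i}b_s$. The recursion shows that $\sum_{i=0}^{n-1}B_iu_{j-i}$ is constant in $j\ge0$, with value $1$. Since $\sum B_i=\mu$, we get $u_\infty=1/\mu$.
\end{proof}

In particular $\mu=n^{1-o(1)}$. The weights $\omega_t=\alpha\rho^tu_t/S_m$, for $1\le t\le m$, sum to one and satisfy
\begin{equation}
\label{eq:weights}
\omega_t\le C\rho^{t-m}/\min(m,\mu).
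\end{equation}

Next we describe one step for two windows.

\begin{lemma}
\label{lem:step}
Let $w,w'\in X^n$ have overlap $q$, and put $c=\|w-w'\|_n^2=2(1-q)$. The variable $|g(f(w))-g(f(w'))|^2$ has $L^7$ norm at most $C\gamma c$. Its mean is
\[
\psi_g(c)=\nu(1-\varphi_g(q)),
\]
where $\varphi_g$ is a power series with nonnegative coefficients, $\varphi_g(1)=1$, and $|\varphi_g|\le|\kappa|$ on $[-1,1]$. The function $\bar\psi_g(c)=\psi_g(\min(c,2))$ is nondecreasing and concave, and
\[
0\le\alpha\gamma c-\bar\psi_g(c)\le C(\gamma c)^2.
\]
\end{lemma}
\begin{proof}
The vectors $A=F(w)$ and $A'=F(w')$ are standard Gaussian with correlation $\kappa(q)$. The function $\tilde g(A)=g(A/|A|)$ has $j$-th derivatives $O(|A|^{-j})$, so it lies in the Gaussian Sobolev space of order two. Let $a_j$ be the squared norm of its Hermite component of degree $j$. Mehler's formula gives
\[
\psi_g(c)=2\sum_{j\ge1}a_j(1-\kappa(q)^j).
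\]
Here $2\sum_{j\ge1} a_j=\nu$ and $\sum j^2a_j<\infty$. Also $\sum ja_j=\E\|d\tilde g\|^2=\alpha(D-1)/(D-2)$. This gives the stated form, the monotonicity and the concavity. It also gives $\psi_g'(0)=\alpha\gamma$ and $|\psi_g''|\le C\gamma^2$ on $[0,2]$, which imply the last display of the lemma.

For the moment bound, use
\[
\left|\frac{A}{|A|}-\frac{A'}{|A'|}\right|\le\frac{2|A-A'|}{\max(|A|,|A'|)}\le\frac{4|A-A'|}{|A+A'|}.
\]
The vectors $A\pm A'$ are independent. A $\chi^2_D$ variable has a finite inverse seventh moment because $D\ge15$. So the $L^7$ norm is at most $C(1-\kappa(q))$ when $\kappa(q)\ge0$. The same bound is trivial when $\kappa(q)<0$. Finally, $1-\kappa(q)\le\beta c/2$.
\end{proof}

The lemma also applies to the inclusion $X\to\R^D$, for which $\alpha=1$ and $\nu=2$. In that case we write $\psi$, $\bar\psi$ and $\varphi$ without a subscript. Monotonicity and concavity give
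\begin{equation}
\label{eq:relative}
|\bar\psi_g(c)-\bar\psi_g(\bar c)|\le\bar\psi_g(\bar c)\,|c/\bar c-1|\qquad(c\ge0,\ \bar c>0),
\end{equation}
and likewise for $\bar\psi$. Thus one step does not amplify relative errors.

For a squared distance $\theta\in(0,4]$, define the \emph{mean recursion} by $\bar h_0=\theta$, $\bar h_t=0$ for $t<0$, and
\[
\bar c_t=\frac1n\sum_{s=t-n}^{t-1}\bar h_s,\qquad\bar h_t=\bar\psi(\bar c_t)\quad(t\ge1),\qquad\Lambda_m(\theta)=\sum_{t=1}^m\bar\psi_g(\bar c_t).
\]
Each $\bar c_t$ is nondecreasing in $\theta$ and is at most $2+2/n$.

\begin{lemma}
\label{lem:mean}
The mean recursion has the following properties.
\begin{enumerate}
\item[(i)] $\bar c_s\le9\bar c_t$ for $1\le s\le t$.
\item[(ii)] For $t\ge1$, each of $\gamma\bar c_t$, $\bar h_t$ and $\bar\psi_g(\bar c_t)/\alpha$ lies between $\theta\rho^tu_t(1-C\rho^t/\mu)$ and $\theta\rho^tu_t$.
\item[(iii)] $|\bar c_t-2|\le2/n$ for $t\ge t_1/2$.
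\item[(iv)] Let $0\le t_0<t'\le t_1$. Suppose that numbers $c_t\ge0$ satisfy
\[
|c_t-\bar c_t|\le\frac1n\sum_{\substack{t-n\le s<t\\ s>t_0}}|\bar\psi(c_s)-\bar\psi(\bar c_s)|+\eps\bar c_t\qquad(t_0<t\le t').
\]
Then $|c_t/\bar c_t-1|\le\eps n^{o(1)}$ uniformly in that range.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:quadratic}, $\bar\psi(c)\ge3c/2$ for $c\le1/3$. The sequence $K_t=\min(1,\frac1n\sum_{s<t}\bar h_s)$ is nondecreasing, and $\bar c_t\le3K_t$. It suffices to show $\bar c_t\ge K_t/3$. This is clear for $t\le n$. For $t>n$, induction gives $\bar c_t\ge\bar\psi(K_{t-n}/3)\ge K_{t-n}/2$. Hence $K_t\le K_{t-n}+\bar c_t\le3\bar c_t$.

(ii) Put $e_t=\gamma\bar c_t-\bar h_t\in[0,C(\gamma\bar c_t)^2]$. Since $\rho^{-t}\gamma\bar c_t=\sum_sb_s\rho^{s-t}\bar h_{t-s}$, solving the linear recursion gives
\[
\rho^{-t}\bar h_t=\theta u_t-\sum_{s=1}^tu_{t-s}\rho^{-s}e_s.
\]
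The upper bounds follow. They imply $e_s\le C\rho^{2s}/\mu^2$, so the sum is at most $C\rho^t\mu^{-2}\sum_{j\ge0}u_j\rho^{-j}\le C\rho^t/\mu^2$. With Lemma \ref{lem:step}, this gives the lower bounds.

(iii) Put $p_t=\max(0,1-\bar c_t/2)$. By (i), $p_t\le1-\theta/(18n)$. For $t>n$,
\[
0\le1-\frac{\bar c_t}2=\frac1n\sum_{s=t-n}^{t-1}\varphi(p_s)\le n^{-7}+\max_{t-n\le s<t}p_s^2.
\]
If $n^{-2/3}\le x\le1-\theta/(18n)$, then $n^{-7}+x^2\le x^{3/2}$. A bound $p_t\le x$ for all $t>kn$ thus improves to $x^{3/2}$ for all $t>(k+1)n$. After $O(\log n)$ rounds it reaches $1/n$.

(iv) Put $E_t=|c_t/\bar c_t-1|$. By \eqref{eq:relative}, $E_t\le\eps+\sum_sE_s\bar h_s/(n\bar c_t)$, over the same range of $s$. The coefficients sum to at most one, and each is at most $9\gamma/n$ by (i). Divide $(t_0,t']$ into blocks of length $\lfloor n/(18\gamma)\rfloor$. Let $E^*_k$ be the maximum over the first $k$ blocks, with $E^*_0=0$. The coefficients within one block sum to at most $1/2$, so
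\[
E^*_{k+1}\le\tfrac12E^*_{k+1}+\tfrac12E^*_k+\eps.
\]
Thus $E_k^*\le2k\eps$, and there are $n^{o(1)}$ blocks.
\end{proof}

The logarithm in Theorem \ref{thm:distances} appears because changing the initial distance shifts the mean recursion in time.

\begin{lemma}
\label{lem:shift}
Fix $0<\theta_1\le\theta_2\le4$ and put $k=\lfloor\log(\theta_2/\theta_1)/\log\rho\rfloor$. Uniformly in $m\le t_1$,
\[
\Lambda_m(\theta_2)=\Lambda_{m+k}(\theta_1)+O(n^{0.9}).
\]
\end{lemma}
\begin{proof}
Distinguish the two recursions by superscripts, and put $t_0=\lfloor\log n/(2\log\rho)\rfloor$, so that $\rho^{t_0}\asymp\sqrt n$. By Lemma \ref{lem:mean}(ii), both $\Lambda_{t_0}(\theta_2)$ and $\Lambda_{t_0+k}(\theta_1)$ are $O(\sqrt n)$. It remains to compare the later terms.

For $t_0/2<s\le t_0$, Lemma \ref{lem:mean}(ii) and Proposition \ref{prop:renewal} give $\bar h^{(1)}_{s+k}=(1+O(n^{-1/8}))\bar h^{(2)}_s$. Summed over all $s\le t_0/2$, both sequences contribute $O(n^{1/4})$. Therefore
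\[
\frac1n\sum_{s\le t_0}\big|\bar h^{(1)}_{s+k}-\bar h^{(2)}_s\big|=O(n^{-5/8}).
\]
For $t>t_0$ we have $\bar c^{(2)}_t\ge\bar c^{(2)}_{t_0}/9\asymp n^{-1/2}$. So Lemma \ref{lem:mean}(iv) applies with $\bar c_t=\bar c_t^{(2)}$, $c_t=\bar c^{(1)}_{t+k}$ and $\eps=Cn^{-1/8}$. By \eqref{eq:relative}, corresponding later terms of the two sums differ by at most $n^{-1/8+o(1)}$. There are at most $t_1$ of them.
\end{proof}

For two queries $z\ne z'$, mark the second response with primes. Put
\[
\theta=|z-z'|^2,\qquad c_t=\|w_t-w'_t\|_n^2,\qquad q_t=1-c_t/2.
\]
Both $c_t$ and $q_t$ are determined before step $t$.

\begin{lemma}
\label{lem:pair}
In the refreshed process, with high probability,
\[
|c_t/\bar c_t-1|\le n^{-1/5}\quad(1\le t\le t_1),\qquad|q_t|\le q_*\quad(t_1\le t\le n^3).
\]
For $m\le t_1$,
\[
|\A_m(z)-\A_m(z')|^2=\big(1+O_P(n^{-1/5})\big)\Lambda_m(\theta)+O_P\bigg(\Big(\sum_{t\le m}\min(1,\gamma\bar c_t)^2\Big)^{1/2}\bigg).
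\]
\end{lemma}
\begin{proof}
Let $\zeta$ be the first time at which $|c_t/\bar c_t-1|>n^{-1/5}$. The variables
\[
\xi_s=\big(|y_s-y'_s|^2-\psi(c_s)\big)1_{s<\zeta}\qquad(s\ge1)
\]
are martingale differences, with $\|\xi_s\|_{L^7}\le C\gamma\bar c_s$. By \eqref{eq:burkholder} and Lemma \ref{lem:mean}(i),
\[
\PP\Big(\Big|\frac1n\sum_{s=\max(1,t-n)}^{t-1}\xi_s\Big|>n^{-1/4}\bar c_t\Big)\le n^{-7/4+o(1)}.
\]
With high probability none of these events occurs for $t\le t_1$.

The functions $\psi$ and $\bar\psi$ differ at $c_s$ only if $c_s>2$. For $s<\zeta$, this forces $\bar c_s\ge1$ and $|q_s|\le2n^{-1/5}$. The difference is then $O(n^{-2/5})$ by \eqref{eq:quadratic}. So Lemma \ref{lem:mean}(iv) applies with $t_0=0$, $t'=\min(\zeta,t_1)$ and $\eps=2n^{-1/4}$. Its conclusion forces $\zeta>t_1$.

For $s\ge1$, the conditional mean of $\langle y_s,y'_s\rangle$ is $\varphi(q_s)$. By Azuma's inequality and a union bound, with high probability
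\[
|q_t|\le n^{-7}+\max_{t-n\le s<t}q_s^2+q_*/2\qquad(n<t\le n^3).
\]
The first estimate and Lemma \ref{lem:mean}(iii) give $|q_t|\le2n^{-1/5}$ on $[t_1/2,t_1]$. The last display propagates this bound up to $n^3$. It then improves the bound to $5n^{-2/5}$ from time $t_1/2+n$, and to $q_*$ from time $t_1/2+2n$.

Finally, split $|g(y_t)-g(y'_t)|^2$ into its conditional mean $\psi_g(c_t)$ and a martingale difference. Before $\zeta$, the conditional mean is $(1+O(n^{-1/5}))\bar\psi_g(\bar c_t)$. This follows from \eqref{eq:relative} and the treatment of $c_t>2$ above, since $\bar\psi_g(1)\ge\nu/2$. The conditional variance is at most $C\min(1,\gamma\bar c_t)^2$. Summing proves the last claim.
\end{proof}

We turn to derivatives, still in the refreshed process. Let $J_t$ be the derivative of $y_t$ along the chosen subspace of $T_zX$. Put
\[
H_t=\rho^{-t}J_t^TJ_t,\qquad Q_t=\sum_{s=1}^nb_sH_{t-s},
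\]
so that $H_0=I$ and $H_t=0$ for $t<0$. Derivatives of $w_t$ are orthogonal to $w_t$. By \eqref{eq:jets}, the value and the derivative of the field used at step $t$ are therefore $A_t$ and $\Gamma_t(\beta\rho^tQ_t/\gamma)^{1/2}$. Here $A_t\in\R^D$ and $\Gamma_t\in\R^{D\times d}$ are independent, standard Gaussian, and independent of the past.

Let $P_t$ be the projection onto $A_t^\perp$, and put $N_t=\sqrt{\beta/\gamma}\,P_t\Gamma_t/|A_t|$. Put $V_t=N_t^TN_t$ and $U_t=\alpha^{-1}(d_{y_t}g\,N_t)^T(d_{y_t}g\,N_t)$. Then
\begin{equation}
\label{eq:matrix}
H_t=Q_t^{1/2}V_tQ_t^{1/2},\qquad G_m=\alpha\sum_{t=1}^m\rho^tQ_t^{1/2}U_tQ_t^{1/2}.
\end{equation}
The pairs $(V_t,U_t)$ are independent and have a common law that does not depend on $n$. Both matrices have mean $I$ and finite seventh moments. The matrix $V_t$ is $(D-2)/(D-1)$ times a Wishart matrix with $D-1$ degrees of freedom, divided by an independent $\chi_D^2$ variable. So it is almost surely positive definite, and $\E|A_t|^{-4}=1/((D-2)(D-4))$ shows that its covariance is \eqref{eq:cov}.

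With $B_i=\sum_{s>i}b_s$ as before, define the positive definite matrices $M_t=\sum_{i=0}^{n-1}B_iH_{t-i}$. Then $M_0=I$, and
\[
\xi_t:=M_t-M_{t-1}=H_t-Q_t=Q_t^{1/2}(V_t-I)Q_t^{1/2}.
\]
So $M_t$ is a martingale. The next lemma shows that it controls the recursion in every direction, even when it is badly conditioned. We write $A=(1\pm\eps)B$ for $(1-\eps)B\preceq A\preceq(1+\eps)B$.

\begin{lemma}
\label{lem:tracking}
Put $\eps=n^{-1/20}$. There is a constant $C_1$ such that in the refreshed process, with high probability, for all $1\le t\le n^3$,
\begin{align}
Q_t&=(1\pm C_1\eps)u_tM_{t-1},\label{eq:track}\\
M_t&=(1\pm\eps)M_s\qquad(\max(0,t-t_1)\le s\le t).\label{eq:slow}
\end{align}
\end{lemma}
\begin{proof}
For $r>s\ge0$ put
\[
\xi_r^s=M_s^{-1/2}\xi_rM_s^{-1/2}\,1\{Q_r\preceq4u_rM_s\}.
\]
For fixed $s$ these are martingale differences with $L^7$ norm $O(1/\mu)$. Take bounded deterministic coefficients $a_r$. By \eqref{eq:burkholder}, the probability that some partial sum of $\sum_{s<r\le s+t_1}a_r\xi^s_r$ has norm above $\eps$ is at most
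\[
C\big(\sqrt{t_1}/(\mu\eps)\big)^7=n^{-3.15+o(1)}.
\]
Apply this with $a_r=1$ for every $s\le n^3$. Apply it also, for every $t\le n^3$, with $s=\max(0,t-t_1)$ and $a_r=\mu u_{t-r}1_{r<t}$. With high probability all these partial sums have norm at most $\eps$. On this event we argue by induction on $t$.

Let $s=\max(0,t-t_1)$. For $r>s$, let $\pi_r=\sum_{i\ge r-s}b_iH_{r-i}$ be the part of $Q_r$ coming from times up to $s$. These matrices are positive semidefinite, vanish for $r>s+n$, and sum to $M_s$. Solving $H_r=Q_r+\xi_r$ from time $s$ gives
\[
Q_t=\sum_{s<r\le t}u_{t-r}\pi_r+\sum_{s<r<t}u_{t-r}\xi_r.
\]
If $s=0$, the first sum equals $u_tM_0$. If $s>0$, its nonzero terms have $t-r\ge t_1-n$, and Proposition \ref{prop:renewal} shows that it is $(1\pm\eps)u_tM_s$.

By induction, the indicators in $\xi_r^s$ equal one for $s<r<t$. So the second sum lies between $-\eps M_s/\mu$ and $\eps M_s/\mu$. Since $u_t\asymp1/\mu$ and $M_{t-1}=(1\pm\eps)M_s$, we obtain \eqref{eq:track}, with a constant that does not depend on the induction. It follows that the indicator in $\xi_t^{s'}$ equals one for every $s\le s'<t$. The sums with $a_r=1$ now give \eqref{eq:slow}.
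\end{proof}

We can now return to a single model used at every step.

\begin{lemma}
\label{lem:coupling}
Consider the tokens $(y_t)_{t\le n^3}$ for three fixed distinct queries jointly, or the pairs $(y_t,J_t)_{t\le n^3}$ for one fixed query. In each case, the laws under the actual and refreshed processes differ by $o(1)$ in total variation.
\end{lemma}
\begin{proof}
Step $t$ applies $k$ linear functionals to each coordinate of the field. They are three values in the first case, and one value and $d$ directional derivatives in the second. They are determined by the prefix and the earlier results. Multiply the results by the inverse square root of the unconditional $k\times k$ covariance matrix of these functionals, and call the outcome $\eta_t\in\R^{k\times D}$. In both processes the data are the same function of the prefix and of $\eta=(\eta_t)_{t\le n^3}$.

We first check invertibility in the refreshed process. In the second case it follows from $Q_t\succ0$. In the first, let $w^1,w^2,w^3$ be windows with overlaps $q_{ij}\in(-1,1)$ for $i\ne j$. Let $e_j$ be the unit vector along $w^1-q_{1j}w^j$. Pairing with $e_2\otimes e_3$ gives
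\[
\Big\|\sum_ia_i\,w^i\otimes w^i\Big\|\ge|a_1|\sqrt{(1-q_{12}^2)(1-q_{13}^2)},
\]
with norms induced by the overlap, and similarly for $a_2$ and $a_3$. So the matrix $(q_{ij}^2)$ has least eigenvalue at least $\frac13\min_{i\ne j}(1-q_{ij}^2)^2$. By the Schur product theorem, the same bound holds for $(q_{ij}^p)$ with $p\ge2$. It therefore holds for $(\kappa(q_{ij}))$, up to the factor $1-k_0-k_1$. By induction, the new tokens are almost surely neither equal nor antipodal, and the covariance stays invertible. By Lemmas \ref{lem:mean}(i) and \ref{lem:pair}, with high probability its least eigenvalue is at least $1/(Cn^2)$ for all $t\le n^3$. Thus in the refreshed process $\eta$ is well defined, standard Gaussian, and independent of the prefix.

Next consider the overlap of two windows at different times, from the same or different queries. It is an average of $n$ inner products of tokens. In each product the later token has conditional mean zero given all earlier tokens, unless its index is $0$. By Azuma's inequality and a union bound, with high probability all these overlaps have absolute value at most $q_*$.

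Let $\Sigma(\eta)$ be the $kn^3\times kn^3$ covariance matrix of all the normalized functionals, computed for a single field as if they had been fixed in advance. Its diagonal blocks are identities. On the events above, \eqref{eq:small} bounds its other entries by $Cn^2\delta$ in the first case. In the second case the normalized derivatives are taken along vectors of length $\beta^{-1/2}\le1$, so \eqref{eq:jets} and \eqref{eq:small} give the bound $n\delta$. Both bounds are $o(n^{-6})$. Hence there is a set $\Omega$ of values of the prefix and $\eta$, of refreshed probability $1-o(1)$, on which the data are defined and, uniformly,
\[
\|\Sigma(\eta)-I\|_{\mathrm{op}}=o(n^{-3}),\qquad|\eta|^2\le2kDn^3.
\]

In the actual process, once the prefix and $\eta_1,\dots,\eta_{t-1}$ are given, the functionals of step $t$ are deterministic. By induction on $t$, the conditional law of the field is the Gaussian law obtained by conditioning on the earlier functionals as if they were fixed. Multiplying the successive conditional densities shows that on $\Omega$, given the prefix, the density of $\eta$ is
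\[
(2\pi)^{-kDn^3/2}\,\det\Sigma(\eta)^{-D/2}\exp\big(-\tfrac12\tr\,\eta^T\Sigma(\eta)^{-1}\eta\big).
\]
Its ratio to the standard Gaussian density is $1+o(1)$ uniformly on $\Omega$. This proves the lemma.
\end{proof}

We are ready to prove the three theorems.

\begin{proof}(of Theorem \ref{thm:short})
Here $\kappa$ is any fixed kernel, $\beta=\kappa'(1)>0$, and $m$ is fixed at first. For $t\le m$, let $F_t$ be $F$ as a function of its last $t$ arguments, with the others set to $x_t,\dots,x_{n-1}$. The query occupies the first free argument. Put $A_t=F_t(0)$, and let $\Gamma_t\in\R^{D\times D}$ be $\sqrt{n/\beta}$ times the derivative of $F_t$ at $0$ in that argument.

The query occupies a different position of the window for each $t$. By \eqref{eq:jets}, the covariance matrix of the entries of all the $\Gamma_t$ tends to the identity, and their covariances with the $A_s$ are $O(n^{-1/2})$. So every subsequence has a further subsequence along which $(A_t,\Gamma_t)_{t\le m}$ converges in law. In the limit each $A_t$ is standard Gaussian. The $\Gamma_t$ are independent standard Gaussian matrices, independent of all the $A_s$.

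The covariance of $F_t$ at $a,a'\in\R^{Dt}$ is $\kappa(1-t/n+\langle a,a'\rangle/n)$. Its derivatives of order $j$ therefore have variance $O(n^{-j})$ on bounded sets. By Sobolev embedding, uniformly on bounded sets,
\[
F_t=A_t+O_P(n^{-1/2}),\qquad dF_t=d_0F_t+O_P(n^{-1}),\qquad d_0F_t=O_P(n^{-1/2}).
\]
Allow $z$ to range over the unit ball. The chain rule and induction on $t$ give $d_zy_t=O_P(n^{-1/2})$ uniformly in $z$. The terms of this derivative that pass through an earlier response token are $O_P(n^{-1})$. Let $L_t$ be the derivative of $A\mapsto g(A/|A|)$ at $A_t$. Then, uniformly on the ball,
\[
\sqrt{n/\beta}\;d_z\A_m=(L_t\Gamma_t)_{t\le m}+o_P(1).
\]
Integrate along chords. It now suffices to show that the condition number of $\Xi=\sum_t\Gamma_t^TL_t^TL_t\Gamma_t$ tends to one in probability as $m\to\infty$, uniformly over the limiting laws.

Given the $A_t$, the mean of $\Xi$ is $sI$ with $s=\sum_t\|L_t\|^2$. Each entry has conditional variance at most $2\sum_t\|L_t\|^4$. Since $\E\|L_t\|^4<\infty$, we get $\E\|\Xi-sI\|^2\le Cm$. If $s<am/2$, then more than half of the terms of $s$ are below $a$. Markov's inequality therefore gives
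\[
\PP(s<am/2)\le2\PP(\|L_1\|^2<a).
\]
This tends to zero with $a$, because $dg\ne0$ almost everywhere. Hence $\Xi/s\to I$ in probability, with the required uniformity.
\end{proof}

\begin{proof}(of Theorem \ref{thm:distances})
Put $\theta_i=r_i^2$. By Lemma \ref{lem:coupling}, estimates for one pair or one triple may be proved in the refreshed process. Passing to subsequences, we may treat different ranges of $m$ separately.

(a) Here $m\le t_1$. Lemma \ref{lem:mean}(ii) gives $\Lambda_m(\theta_i)=(1+o(1))\theta_iS_m$. With \eqref{eq:weights}, it also gives $\sum_{t\le m}(\gamma\bar c_t)^2\le CS_m^2\sum_t\omega_t^2=o(S_m^2)$. Now apply Lemma \ref{lem:pair}.

For the other parts we record two expansions. For $m\le t_1$, Lemma \ref{lem:pair} gives
\begin{equation}
\label{eq:early}
R_i^2=\Lambda_m(\theta_i)+O_P(n^{0.85}).
\end{equation}
After time $t_1$, with high probability, the values of the field for a pair or triple have covariance $I+O(\delta)$ at each step. Their conditional law is then within $O(\delta)$ in total variation of that of independent standard Gaussians. Since $n^3\delta\to0$, with high probability all these later tokens can be coupled with independent uniform points of $X$. So for $m\ge t_1$,
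\begin{equation}
\label{eq:late}
R_i^2=\Lambda_{t_1}(\theta_i)+\nu(m-t_1)+Z_i+O_P(n^{0.85}),
\end{equation}
where $Z_i$ is a sum of $m-t_1$ independent copies of $|g(y)-g(y')|^2-\nu$. By Lemma \ref{lem:mean}(iii), the terms of $\Lambda$ after time $t_1$ equal $\nu+O(n^{-2})$. Lemma \ref{lem:shift} therefore turns \eqref{eq:late} into
\begin{equation}
\label{eq:log}
R_2^2-R_1^2=\frac{2\nu\log(r_2/r_1)}{\log\rho}+Z_2-Z_1+O_P(n^{0.9}).
\end{equation}

(b) By \eqref{eq:early} and Lemma \ref{lem:shift}, or by \eqref{eq:log}, we have $R_2^2-R_1^2=O_P(\mu+\sqrt m)$. Let $t_*$ be the first time that $\rho^t\ge a\mu$, for a small constant $a>0$. By Lemma \ref{lem:mean}(ii), $\bar\psi_g(\bar c_{t_*})$ is bounded below by a positive constant. By Lemma \ref{lem:mean}(i) and concavity, so is $\bar\psi_g(\bar c_t)$ for all $t\ge t_*$. The hypothesis says that $(m-t_*)/\mu\to\infty$.

If $m\le t_1$, then $\sqrt m=o(\mu)$, and \eqref{eq:early} gives $R_1^2/\mu\to\infty$. If $m\ge t_1$, then $t_*=o(t_1)$ and $\mu=o(m)$, and \eqref{eq:late} gives $R_1^2\ge m/C$ with high probability. In both cases $(R_2^2-R_1^2)/R_1^2\to0$.

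(c) For $m\ge t_1$, both claims follow from \eqref{eq:log}, since $Z_2-Z_1=O_P(\sqrt m)=o_P(\mu)$. Let $t_2=\lfloor0.9\log n/\log\rho\rfloor$. For $m\le t_2$, the order is correct by (a). For $t_2\le m\le t_1$, each term of $\Lambda_m$ is nondecreasing in $\theta$, so
\[
\Lambda_m(\theta_2)-\Lambda_m(\theta_1)\ge\Lambda_{t_2}(\theta_2)-\Lambda_{t_2}(\theta_1)=(\theta_2-\theta_1+o(1))S_{t_2}\asymp n^{0.9}.
\]
This exceeds the error in \eqref{eq:early}.

(d) If $m/\mu^2\to0$, both sides tend to one, by (c). Suppose instead that $m/\mu^2$ is bounded below. Then $t_1=o(m)$ and $n^{0.9}=o(\sqrt m)$. The two pairs form a triple, so $Z_2-Z_1$ is a sum of independent, identically distributed, centered variables of variance $\varsigma^2$. Apply the central limit theorem in \eqref{eq:log}.
\end{proof}

\begin{proof}(of Theorem \ref{thm:metric})
By Lemma \ref{lem:coupling} we may use the refreshed process. We first show that
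\begin{equation}
\label{eq:observed}
G_m/S_m=(1\pm o_P(1))M_m,
\end{equation}
which also proves positive definiteness. By \eqref{eq:matrix},
\[
G_m/S_m=\sum_{t=1}^m\omega_t\,(Q_t/u_t)^{1/2}U_t(Q_t/u_t)^{1/2}.
\]
Put $s=\max(0,m-t_1)$. With high probability the estimates of Lemma \ref{lem:tracking} hold and $\|U_t\|\le n$ for all $t\le n^3$. For $t\le s$, repeated use of \eqref{eq:slow} gives $Q_t/u_t\preceq C2^{(m-t)/t_1}M_s$, while $\omega_t\le C2^{-(m-t)/n}$. These terms have total weight $o(1)$, and their sum is at most $Cn\sum_{j\ge t_1}2^{-j/(2n)}M_s=o(1)M_s$.

For the terms with $t>s$, replacing $U_t$ by $I$ gives $(1\pm o(1))M_s$. Conjugate the replacement error by $M_s^{-1/2}$ and insert the indicators $1\{Q_t\preceq4u_tM_s\}$, which with high probability all equal one. The result is a martingale sum with second moment at most $C\sum\omega_t^2=o(1)$. Since $M_s=(1\pm o(1))M_m$, we obtain \eqref{eq:observed}.

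Next we factor $M_t$. Put $Y_0=I$ and
\[
\Delta_t=O_t^T(V_t-I)O_t,\qquad Y_t=(I+\Delta_t)^{1/2}Y_{t-1}.
\]
Here $O_t=Q_t^{1/2}Y_{t-1}^{-1}$ before the first failure of \eqref{eq:track}, and $O_t=\sqrt{u_t}\,I$ from that time on. The matrix $O_t$ is determined before step $t$. Induction gives $Y_t^TY_t=M_t$ before the first failure, and so $O_t^TO_t=(1\pm C_1\eps)u_tI$ at all times.

Thus the $\Delta_t$ are martingale differences. Their conditional covariance is $u_t^2$ times \eqref{eq:cov}, up to an error $O(\eps u_t^2)$. They satisfy $\Delta_t\succeq-(C/\mu)I$ and $\|\Delta_t\|_{L^7}\le C/\mu$. Proposition \ref{prop:renewal} gives $\sum_{t=1}^ju_t^2=j/\mu^2+O(1/\mu)$. By Doob's inequality, for any $m'\le n^3$ and uniformly in $j\le m'$,
\begin{equation}
\label{eq:variation}
\sum_{t\le j}\Delta_t^2=\frac{j}{\mu^2}\big(v_dI+O(\eps)\big)+O_P\Big(\frac1\mu+\frac{\sqrt{m'}}{\mu^2}\Big),\qquad\E\sum_{t\le m'}\|\Delta_t\|^3\le\frac{Cm'}{\mu^3}.
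\end{equation}

(a) The summed conditional covariances of $\sum_{t\le\tau\mu^2}\Delta_t$ converge to those of $W_\tau$, and the summed third moments tend to zero. By the martingale functional central limit theorem \cite[Thm.~7.1.4]{ek}, this process converges in law to $W$. Expanding the square root and using \eqref{eq:variation}, the process
\[
\mathcal Z^n_\tau=\sum_{t\le\tau\mu^2}\big((I+\Delta_t)^{1/2}-I\big)=\sum_{t\le\tau\mu^2}\big(\tfrac12\Delta_t-\tfrac18\Delta_t^2+O(\|\Delta_t\|^3)\big)
\]
converges in law to $\mathcal Z_\tau=\frac12W_\tau-\frac18v_d\tau I$.

We use the following case of \cite[Thm.~5.4]{kp}. Suppose that $\mathcal Z^n$ converges in law to a continuous process $\mathcal Z$. Suppose also that, on bounded intervals, $\mathcal Z^n$ is a martingale bounded in $L^2$ plus a process of bounded expected total variation, uniformly in $n$. Then the solutions of $dY=d\mathcal Z^n\,Y_-$ started at $I$ converge in law to the solution of $dY=d\mathcal Z\,Y$. Our moment bounds verify these hypotheses, and the solution driven by $\mathcal Z^n$ is $Y_{\lfloor\tau\mu^2\rfloor}$. With \eqref{eq:observed}, this proves (a).

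(b) With high probability,
\[
\log\det M_m=\sum_{t\le m}\big(\tr\Delta_t-\tfrac12\tr\Delta_t^2+O(\|\Delta_t\|^3)\big).
\]
The first terms sum to $O_P(\sqrt m/\mu)=o_P(m/\mu^2)$. By \eqref{eq:observed} and \eqref{eq:variation},
\[
(\mu^2/m)\log\det(G_m/S_m)\to-d\,v_d/2.
\]
Each $k\times k$ principal submatrix of $G_m$ is the recovered metric on a $k$-dimensional subspace. So the same limit holds for it, with $k$ in place of $d$. The sum of the $k\times k$ principal minors lies between $\lambda_1\cdots\lambda_k$ and $\binom dk\lambda_1\cdots\lambda_k$. Hence
\[
\frac{\mu^2}{m}\log\frac{\lambda_1\cdots\lambda_k}{S_m^k}\ \to\ -\frac{k(k+1)v+kv'}{2}\qquad(0\le k\le d).
\]
Taking second differences in $k$ proves (b).
\end{proof}

\end{document}
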